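# Tight Bounds on the List Size of Linearized Reed–Solomon Codes with Square Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized Reed–Solomon (LRS) codes with $m\times m$ blocks over $\mathbb F_q$ have large lists in the sum-rank metric, by a pigeonhole argument. We ask how far this argument is from the truth. For $m\ge2$, minimum distance $d$ and radius $d-1-\delta$, we improve it by a factor of about $q^{\lceil\delta/m\rceil}$. We prove that the improved bound is tight, up to a factor independent of $q$, on an explicit interval of radii below $d$. At fixed rate, this interval has length linear in the code length $n$. The result includes square Gabidulin codes over large base fields. For $2\times2$ blocks and odd $q$, we determine the list size of every LRS code at every radius below $d$, up to a factor $q^{O(n/\log n)}$.

## I. Introduction

A word in the sum-rank metric is a tuple of $\ell$ matrices, and its weight is the sum of their ranks. LRS codes [1] attain the Singleton bound in this metric. We consider square blocks of size $m$, so that the length is $n=\ell m$ and the minimum distance in dimension $k$ is $d=n-k+1$. The case $\ell=1$ gives the square Gabidulin codes.

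The list size $\mathcal L(\mathcal C,\tau)$ is the largest number of codewords in a ball of radius $\tau$. For $0\le\tau<d$, put
$$\delta=d-1-\tau,\qquad G=\max\Big\{\sum_{i=1}^\ell r_i(m-r_i): r_i\in\{0,\dots,m\},\ \sum_i r_i=\tau\Big\}.$$
If $\ell\mid\tau$, then $G=\tau(m-\tau/\ell)$.

The pigeonhole argument of Puchinger and Rosenkilde [2] gives lists of size about $q^{G-m\delta}$, which is the average over all balls. It extends an argument of Wachter-Zeh [3] for Gabidulin codes. For $\ell=1$, she also proved an upper bound, which exceeds $q^{G-m\delta}$ by a factor of at least $q^{\tau\delta}$. Lower bounds near half the distance for special families are studied in [2], [4], [5].

Small lists are known for random Gabidulin codes [6] and for subcodes of LRS codes [7], but those results need blocks far from square. For square blocks, we know of no matching upper and lower bounds on a linear range of radii beyond $d/2$.

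### A. Contributions

We ask whether the pigeonhole bound has the right exponent, and what replaces it if not.

In Section III, we observe that the reduced norm leaves many pigeonholes empty. This raises the exponent to
$$\lambda=G-m\delta+\lceil\delta/m\rceil .$$
We then show that no further gain is possible when $m\ge2$ and $10m\delta\le G$: the list size is $q^\lambda$ up to a factor $2^{O(mn)}$. This determines the exponent when $q$ is large. Since $q>\ell$, that is automatic when the number of blocks grows.

In Section IV, we treat all radii $\tau<d$ for $m=2$ and odd $q$. With $\kappa=\min\{k,2\tau-d+1\}$, every such code satisfies
$$\log_q\mathcal L(\mathcal C,\tau)=\max\{0,\ \kappa/2,\ \kappa-\delta/2\}+O(n/\log n).$$
The middle term comes from conjugacy classes of quaternions. It dominates exactly where the pigeonhole exponent is negative, provided $\kappa>0$. Table I compares the exponents.

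For both upper bounds, we regard the list as the rational points of a variety and study its tangent spaces. This technique is standard for spaces of rational curves [8]. Section IV also adapts the classical proof that a totally umbilic surface lies in a plane or a sphere.

## II. Preliminaries

Throughout, $m\ge2$, all implied constants are absolute, and $a^+=\max\{a,0\}$.

### A. Skew Polynomials and LRS Codes

Let $\sigma$ generate $\mathrm{Gal}(\mathbb F_{q^m}/\mathbb F_q)$ and let $\Lambda=\mathbb F_{q^m}[x;\sigma]$, where $xa=\sigma(a)x$. Put $t=x^m$. The skew field of fractions of $\Lambda$ has center $K=\mathbb F_q(t)$.

Fix $a_1,\dots,a_\ell\in\mathbb F_{q^m}^*$ with distinct norms $t_1,\dots,t_\ell\in\mathbb F_q^*$. Sending $x$ to $a_i\sigma$ defines a ring homomorphism
$$\pi_i:\Lambda\to\mathrm{End}_{\mathbb F_q}(\mathbb F_{q^m})\cong\mathbb F_q^{m\times m}.$$
It is surjective with kernel $(t-t_i)$. Up to a choice of bases, the LRS code is
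$$\mathcal C=\{(\pi_1(f),\dots,\pi_\ell(f)):f\in\Lambda_{<k}\},$$
where $\Lambda_{<k}$ denotes the polynomials of degree less than $k$ in $x$.

The *reduced norm* $N(f)\in\mathbb F_q[t]$ is the determinant of right multiplication by $f$ on the left $\mathbb F_{q^m}[t]$-module $\Lambda$, which has basis $1,x,\dots,x^{m-1}$.

**Lemma 1** (see [1], [9], [10])**.** *Let $0\ne f\in\Lambda$.*

1. *$N(f)$ has degree $\deg f$. Its constant term is the field norm of the constant term of $f$. If $f$ is monic, the leading coefficient of $N(f)$ is $(-1)^{(m-1)\deg f}$.*
2. *$N(f)(t_i)=\det\pi_i(f)$, and $N(f)$ vanishes at $t_i$ to order at least $\dim\ker\pi_i(f)$. Hence $\sum_i\dim\ker\pi_i(f)\le\deg f$.*
3. *For each tuple $U=(U_i)$ of subspaces, there is a unique monic $A_U$ of degree $\sum_i\dim U_i$ with $\ker\pi_i(A_U)=U_i$. The polynomials that kill every $U_i$ form the left ideal $\Lambda A_U$.*

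### B. Counting Rational Points

**Lemma 2** (see [11])**.** *The degrees of the irreducible components of an affine variety defined by $M$ equations of degree at most two sum to at most $2^M$. Linear projection does not increase degree. An irreducible affine variety over $\overline{\mathbb F}_q$ of dimension $e$ and degree $D$ has at most $Dq^e$ points over $\mathbb F_q$.*

In particular, such a system has at most $2^Mq^e$ rational solutions at which the *tangent space*, meaning the kernel of the Jacobian, has dimension at most $e$.

## III. The List Size Near the Minimum Distance

We begin with the lower bound.

**Lemma 3.** *For every $0\le\tau<d$, we have $\mathcal L(\mathcal C,\tau)\ge\frac12q^\lambda$.*

*Proof.* Take ranks $r_i$ that attain $G$. There are at least $q^G$ tuples $U$ with $\dim U_i=m-r_i$. Their annihilators
$$A_U=x^e+c_1x^{e-1}+\dots+c_e,\qquad e=k+\delta,$$
evaluate to words of weight $\tau$. By Lemma 1, they all have the same reduced norm. If $\delta=0$, their differences lie in $\Lambda_{<k}$ and we are done.

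Let $\delta\ge1$, and give the conjugates of $c_i$ weight $i$. Expanding the determinant shows that the coefficient of $t^{-j}$ in $N(1+c_1x^{-1}+\cdots)$ is homogeneous of weight $jm$. It equals $\mathrm{Tr}(c_{jm})$ plus a function of $c_1,\dots,c_{jm-1}$. So $(c_1,\dots,c_{\delta-1})$ takes at most $q^{m(\delta-1)-\lfloor(\delta-1)/m\rfloor}$ values. The norm of $c_e$ is fixed, so $c_e$ takes at most $2q^{m-1}$ values.

Hence at least $\frac12q^\lambda$ of the $A_U$ agree in all these coefficients. Their differences lie in $\Lambda_{<k}\,x$. The words $(\pi_i(A_U)\pi_i(x)^{-1})_i$ are therefore distinct words of weight $\tau$ in one coset of $\mathcal C$. ∎

The upper bound needs a count of subspaces for a matrix pencil.

**Lemma 4.** *Let $P_1,P_2\in\mathbb F_q^{m\times m}$, $\nu=\dim\ker P_1$ and $\mu=\max_{\theta\in\overline{\mathbb F}_q}\dim\ker(P_2-\theta P_1)$. Let $s+r=m$. The number of $s$-dimensional subspaces $U$ that contain $P_1V+P_2V$ for some $s$-dimensional $V$ is at most*
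$$2^{O(m)}\,q^{\frac{sr}2+\frac32m\nu+\frac m8(2\mu-m)^+}.$$

*Proof.* We first count the $s$-dimensional invariant subspaces of a matrix $Z$ whose eigenspaces over $\overline{\mathbb F}_q$ have dimension at most $\mu'$.

Consider a primary component with residue field of size $Q$, whose type has conjugate partition $(m_j)$. By Birkhoff's formula [12], the number of its submodules with conjugate type $(s_j)$ is
$$\prod_j Q^{s_{j+1}(m_j-s_j)}\begin{bmatrix}m_j-s_{j+1}\\ s_j-s_{j+1}\end{bmatrix}_Q\le\prod_j4Q^{s_j(m_j-s_j)}.$$
List the pairs $(m_j,s_j)$ of all components, each repeated $\log_qQ$ times, and put $r_j=m_j-s_j$. Then $\sum s_j=s$, $\sum r_j=r$ and $m_j\le\mu'$.

If all $s_j\le s/2$, then $\sum s_jr_j\le sr/2$. Otherwise, say $s_1=s/2+y$ with $y>0$, and write $r_1=r/2+y'$. Then
$$\sum_js_jr_j\le s_1r_1+(s-s_1)(r-r_1)=\tfrac{sr}2+2yy'\le\tfrac{sr}2+\tfrac m8(2\mu'-m)^+,$$
because $2(y+y')=2m_1-m\le m$. There are at most $2^m$ types. So $Z$ has at most $8^mq^{sr/2+m(2\mu'-m)^+/8}$ invariant subspaces of dimension $s$.

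Now take a complement $S$ of $\ker P_1$ and a matrix $Z$ with $ZP_1=P_2$ on $S$. The eigenspaces of $Z$ have dimension at most $\mu+\nu$. For $U$ as in the statement, $P_1(V\cap S)$ has codimension at most $\nu$ in $U$, and $Z$ maps it into $U$. Thus the map $U\to\mathbb F_q^m/U$ induced by $-Z$ factors through $\mathbb F_q^\nu$.

Uniformly random $X\in\mathbb F_q^{m\times\nu}$ and $X'\in\mathbb F_q^{\nu\times m}$ induce a given such factorization with probability $q^{-m\nu}$. Hence some $Z+XX'$ leaves at least this fraction of the subspaces $U$ invariant. Apply the first count with $\mu'=\mu+2\nu$. ∎

**Theorem 5.** *Let $\mathcal C$ be any LRS code with $m\times m$ blocks, $m\ge2$. If $0\le\tau<d$ and $10m\delta\le G$, then*
$$\tfrac12q^\lambda\le\mathcal L(\mathcal C,\tau)\le2^{O(mn)}q^\lambda,\qquad\lambda=G-m\delta+\lceil\delta/m\rceil.$$

*Proof.* By Lemma 3, only the upper bound remains. Fix a center $(Y_i)$ and write $E_i=\pi_i(f)-Y_i$.

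*Fixing the ranks.* At the cost of a factor $(m+1)^\ell$, fix the ranks $r_i'$ of the $E_i$. Choose $r_i'\le r_i\le m$ with $\sum r_i=\tau$. Add to $Y_i$ a product of uniformly random matrices of sizes $m\times(r_i-r_i')$ and $(r_i-r_i')\times m$. Each list element acquires the ranks $r_i$ with probability at least $16^{-\ell}$. It therefore suffices to count, for an arbitrary center, the $f$ with $\mathrm{rk}\,E_i=r_i$ for all $i$. Put $U_i=\ker E_i$ and $V_i=\mathrm{im}\,E_i$.

*The tangent space.* Write $U_i$ as the column space of a matrix $Z_i$ that has an identity matrix in some set of rows. There are at most $2^n$ choices for these sets. Then $(f,(Z_i))$ solves the at most $mn$ quadratic equations $E_iZ_i=0$. Their tangent space is isomorphic to
$$T_f=\{v\in\Lambda_{<k}:\pi_i(v)U_i\subseteq V_i\text{ for all }i\}.$$
By duality for the pairing $\sum_i\mathrm{tr}(X_iX_i')$,
$$\dim T_f=mk-\sum_i(m-r_i)^2+h\le G-m\delta+h.$$
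Here $h$ is the dimension of the space of dual codewords whose $i$-th block kills $V_i$ and has image in $U_i$, for every $i$.

The dual code consists of the words
$$\big(c_i\,\pi_i(x)^{1-m}\pi_i(w)\big)_i,\qquad w\in\Lambda_{<n-k},\quad c_i=\prod_{j\ne i}(t_i-t_j)^{-1}.$$
Indeed, $\mathrm{tr}\,\pi_i(ax^j)$ equals $\mathrm{Tr}(a)t_i^{j/m}$ if $m\mid j$, and is zero otherwise. The exponents in $vx^{1-m}w$ lie in $[1-m,n-m-1]$, and $\sum_ic_it_i^j=0$ for $0\le j\le\ell-2$. So these words are orthogonal to $\mathcal C$, and the dimensions agree.

A polynomial $w$ that kills all $V_i$ has the form $yA_V$ with $\deg y<\delta$. Consequently, $h$ is the dimension of
$$H_f=\{y\in\Lambda_{<\delta}:\pi_i(y)V_i'\subseteq U_i'\text{ for all }i\},$$
where $V_i'=\mathrm{im}\,\pi_i(A_V)$ and $U_i'=\pi_i(x)^{m-1}U_i$ both have dimension $m-r_i$.

*Ordinary points.* Suppose that the $K$-span of $H_f$ has dimension at most one. A single $\mathbb F_q[t]$-coordinate then embeds $H_f$ in the polynomials of degree less than $\lceil\delta/m\rceil$. So $\dim T_f\le\lambda$, and Lemma 2 allows at most $2^{O(mn)}q^\lambda$ such $f$.

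*The remaining points.* Otherwise $H_f$ contains two $K$-independent elements $y_1,y_2$. There are at most $q^{2m\delta}$ such pairs, and we fix one.

For some $c\in\mathbb F_{q^m}\cup\{x\}$, the polynomial
$$\Delta=y_1cy_2-y_2cy_1$$
is nonzero. If not, $y_2y_1^{-1}=y_1^{-1}y_2$ would commute with $\Lambda$ and so lie in $K$.

Let $\nu_i,\mu_i$ be the parameters of Lemma 4 for $P_j=\pi_i(y_j)$. Replacing $P_2$ by $P_2-\theta P_1$ does not change the expression for $\pi_i(\Delta)$, so $\mathrm{rk}\,\pi_i(\Delta)\le2(m-\mu_i)$. Lemma 1, applied to $y_1$ and to $\Delta$, gives
$$\sum_i\nu_i\le\delta,\qquad\sum_i(2\mu_i-m)^+\le2\delta.$$
By Lemma 4, there are at most $2^{O(n)}q^{G/2+7m\delta/4}$ possibilities for $(U_i')$. Each determines $f$, since $\sum\dim U_i=n-\tau\ge k$. Summing over the pairs gives the exponent $G/2+15m\delta/4$, which is at most $G-m\delta$ by hypothesis. ∎

Since $G\ge\frac m3\min\{\tau,n-\tau\}$, the hypothesis holds whenever $30\delta\le\min\{\tau,n-\tau\}$. For large blocks the norm correction becomes negligible, and the bounds of [2], [3] are asymptotically exact.

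**Corollary 6.** *Consider LRS codes with square blocks and radii $\tau<d$ such that $q,m\to\infty$, $k/n\to R$ and $\tau/n\to\rho$. The number of blocks is arbitrary and may be one. If $10(1-R-\rho)<\rho(1-\rho)$, then*
$$\frac{\log_q\mathcal L(\mathcal C,\tau)}{mn}\longrightarrow R-(1-\rho)^2.$$

*Proof.* We have $G/(mn)\to\rho(1-\rho)$ and $\delta/n\to1-R-\rho$. Apply Theorem 5. ∎

## IV. The List Size at Every Radius for $2\times2$ Blocks

In this section, $m=2$ and $q$ is odd. Then $G=\min\{\tau,n-\tau\}$, $\kappa=G-\delta$ and $\lambda=\kappa-\lfloor\delta/2\rfloor$.

Write $f=f_0+f_1x$ with $f_0,f_1\in\mathbb F_{q^2}[t]$, and put $\bar f=\sigma(f_0)-f_1x$. Then
$$N(f)=f\bar f=f_0\sigma(f_0)-tf_1\sigma(f_1),$$
and $\pi_i(\bar f)$ is the adjugate of $\pi_i(f)$.

### A. Lists from Conjugacy Classes

**Lemma 7.** $\log_q\mathcal L(\mathcal C,\tau)\ge\kappa/2-O(1+n/\log q)$.

*Proof.* Let $D$ be minimal with $q^D>\ell2^\ell$. By Weil's bound [13, Ch. 5], the number of $\alpha\in\mathbb F_{q^{2D}}$ for which the elements $t_i-\alpha$ have prescribed quadratic characters $\pm1$ is within $\ell q^D$ of $q^{2D}/2^\ell$. It is therefore positive. Choose $\alpha$ such that $t_i$ times the norm of $t_i-\alpha$ to $\mathbb F_q$ is a nonzero square $\theta_i^2$ for every $i$. Put
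$$u_0=\prod_{h=0}^{D-1}(t-\alpha^{q^{2h}})\cdot x.$$
Then $\bar u_0=-u_0$, and $\pi_i(u_0)$ has the eigenvalues $\pm\theta_i$.

Let $j=\lfloor\kappa/2\rfloor-D-1$, which we may assume positive, and let $g=\prod_{i\le j}(t-t_i)$. Consider the $v\in\Lambda$ of degree $j$ with $\mathrm{rk}\,\pi_i(v)=1$ for all $i\le j$. By Lemma 1, each of the $(q+1)^j$ tuples of kernels occurs $q^2-1$ times. Applying $v\mapsto\bar v$ shows the same for the images. So there are $(q^2-1)(q-1)^j$ such $v$ for which no $\mathrm{im}\,\pi_i(v)$, $i\le j$, is an eigenline of $\pi_i(u_0)$.

For these $v$, put
$$u=\frac g{N(v)}\,\bar vu_0v,$$
where $g/N(v)\in\mathbb F_q^*$. For $i\le j$, the matrix $\pi_i(u)$ is nonzero and has the same kernel as $\pi_i(v)$. We thus obtain at least $(q-1)^j$ distinct $u\in\Lambda_{<\kappa}$. For every $i$, the trace and determinant show that $\pi_i(u)$ has the eigenvalue $g(t_i)\theta_i$.

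Finally, let $s=\min\{\tau,\ell\}$ and $P=\prod_{i>s}(t-t_i)$, which has degree $k-\kappa$ in $x$. The codewords of the polynomials $Pu$ lie within distance $s$ of the scalar word $(P(t_i)g(t_i)\theta_i I)_i$. ∎

### B. Tangent Spaces in the Critical Case

Let $M(k,s)$ be the largest possible number of $f\in\Lambda_{<k}$ such that $E_i=\pi_i(f)-Y_i$ has rank one for $i=1,\dots,s$. The maximum is over all evaluation points and all centers. Everything will follow from the case $k=2b$, $s=4b$, which we now fix. After a translation, $f=0$ is a solution, so every $Y_i$ has rank one.

Identify $\Lambda$ with $\mathbb F_q[t]^4$. Until the end of Subsection C, degrees refer to $t$, so $\Lambda_{<2b}$ consists of the vectors of degree less than $b$. The quadratic form $N$ is anisotropic over $K$. Its polar form
$$\langle u,v\rangle=N(u+v)-N(u)-N(v)$$
has degree at most $\deg u+\deg v+1$. We write $u(t_i)$ for $\pi_i(u)$ and use the same brackets for the polar form of the determinant.

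On $\mathbb P^1$, let $\mathcal W\subset\mathcal O(b-1)^4\oplus\mathcal O(2b-1)$ be the sheaf of pairs $(u,y)$ with $y(t_i)=\langle u(t_i),Y_i\rangle$ for all $i$. It is a vector bundle with Euler characteristic $2b$. Put $W=H^0(\mathcal W)$. An element of $W$ is determined by its first component.

The $4b$ quadratic equations $\det E_i=0$ say that
$$\tilde f:=(f,N(f))\in W.$$
Their tangent space is
$$T_f=\{v:\deg v<b,\ \langle v(t_i),E_i\rangle=0\ \text{for all } i\}=\{v:(v,\langle f,v\rangle)\in W\}.$$
For a solution $f$, this is the space of sections of a rank-four bundle with Euler characteristic zero.

Every vector bundle on $\mathbb P^1$ is a sum of line bundles. Its space of sections therefore has a basis $t^hv_j$, $0\le h<w_j$, with $K$-independent $v_j$. We call the $v_j$ a *reduced basis*, and their number the *rank* of the space. If this equals the rank of the bundle, the dimension equals the Euler characteristic.

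**Lemma 8.**

1. *$\dim W\le3b+1$.*
2. *If a solution $f$ has $\dim T_f>b+1$, then $T_f$ has rank two. In that case, every $(u,y)\in W$ with $u\in KT_f$ has $u\in T_f$.*

*Proof.* 1) If the first components span a $K$-space of dimension at most three, then $\dim W\le3b$. If $W$ has rank five, then $\dim W=2b$. Otherwise $W$ has a reduced basis $(u_j,y_j)$, $1\le j\le4$, with independent $u_j$. It satisfies $\deg u_j\le b-w_j$ and $\deg y_j\le2b-w_j$.

Define $c\in K^4$ by $\langle c,u_j\rangle=y_j$. If $c=0$, all $u_j(t_i)$ are orthogonal to $Y_i$. Then $\det(u_1,\dots,u_4)$ has $4b$ zeros, which exceeds its degree. So $c\ne0$, and by anisotropy
$$\det\begin{pmatrix}\langle u_j,u_{j'}\rangle&y_j\\ y_{j'}&0\end{pmatrix}=-\langle c,c\rangle\det(\langle u_j,u_{j'}\rangle)\neq0.$$
At $t_i$, the left side is the Gram determinant of the five vectors $u_1(t_i),\dots,u_4(t_i),Y_i$, so it vanishes. Its degree is at most $10b+3-2\dim W$. This must be at least $4b$, which gives the claim.

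2) Rank at most one gives $\dim T_f\le b$. Rank four is impossible, since the Euler characteristic is zero. In rank three, the Gram determinant of a reduced basis is nonzero and has degree at most $6b+3-2\dim T_f$. It vanishes at every $t_i$, because $E_i^\perp$ is a degenerate space of dimension three. Hence $\dim T_f\le b+1$.

So the rank is two. Let $v_1,v_2$ be a reduced basis, and let $(u,y)$ be as stated. By Cramer's rule, $gu\in\mathbb F_q[t]v_1+\mathbb F_q[t]v_2$ for a nonzero minor $g$ of degree less than $2b$. Then $g\cdot(\langle f,u\rangle-y)$ vanishes at all $t_i$ and has degree less than $4b$. Thus $y=\langle f,u\rangle$. ∎

### C. Tangent Spaces of Rank Two

Large tangent spaces of rank two are not excluded by Lemma 8. We use higher derivatives to show that few solutions have them.

**Lemma 9.** $M(2b,4b)\le2^{O(b)}q^{b+1}$.

*Proof.* Lemma 2 bounds the number of solutions with $\dim T_f\le b+1$. For the others, fix the parameters $w_1\ge w_2\ge1$ of a reduced basis of $T_f$. There are at most $b^2$ choices. Put $w=w_1+w_2$.

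Consider the variety of triples $(f,v_1,v_2)$ with $\deg f<b$ and $\deg v_j\le b-w_j$ that satisfy
$$\det E_i=\langle v_1(t_i),E_i\rangle=\langle v_2(t_i),E_i\rangle=0\qquad(1\le i\le4b).$$
These are $12b$ quadratic equations. Each solution $f^0$ under consideration gives a rational point $(f^0,v_1^0,v_2^0)$, where $v_1^0,v_2^0$ is a reduced basis.

Let $X$ be an irreducible component over $\overline{\mathbb F}_q$ through this point. From now on, $(f,v_1,v_2)$ denotes the generic point of $X$, and $\Omega$ is the field generated over $\overline{\mathbb F}_q$ by the coefficients of $f$. By Lemma 2, applied to the projection onto $f$, it suffices to prove $\operatorname{trdeg}\Omega\le b+1$. Suppose that $\operatorname{trdeg}\Omega\ge b+2$.

By anisotropy, $N(v_1)$ and the Gram determinant of $v_1,v_2$ are nonzero at the rational point. They are therefore nonzero generically. Also $\dim T_f\le\dim T_{f^0}=w$. Hence the $t^hv_j$, $0\le h<w_j$, form a basis of $T_f$ over the function field of $X$. In particular, $T_f$ spans a nondegenerate plane $\Pi\subset\Omega(t)^4$.

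*First derivatives.* Let $\mathcal D$ be the space of $\overline{\mathbb F}_q$-derivations of $\Omega$, extended by $\partial t=0$. Its dimension is $\operatorname{trdeg}\Omega$, and $\partial\mapsto\partial f$ is injective. We extend $W$ and $\mathcal W$ to $\Omega$ without changing notation. All iterated derivatives of $\tilde f$ lie in $W$. In particular $\partial f\in T_f$, and these vectors span $\Pi$ because $\dim\mathcal D>b$.

Let $\mathcal T\subset\mathcal W$ be the saturated subsheaf with generic fiber
$$\tilde\Pi=\{(v,\langle f,v\rangle):v\in\Pi\},$$
so that $h^0(\mathcal T)=w$. The sections $\partial\tilde f$ generate a subsheaf $\mathcal T_0\cong\mathcal O(e_1)\oplus\mathcal O(e_2)$ with $e_1\ge e_2\ge0$. Put $e=e_1+e_2$. From $b+2\le h^0(\mathcal T_0)\le w$ and Lemma 8, we get
$$e\ge b,\qquad w\ge e+2,\qquad\dim W<3e+4.\tag{1}$$
Since $\mathcal T/\mathcal T_0$ is torsion, $H^1(\mathcal T)=0$. Thus every section of $\mathcal W/\mathcal T$ lifts to $W$.

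*Second derivatives.* Define
$$\mathrm{II}(\partial f,\partial'f)=\partial\partial'\tilde f\bmod\tilde\Pi.$$
Differentiation on $\tilde\Pi$ is $\Omega(t)$-linear modulo $\tilde\Pi$, and $[\partial,\partial']\in\mathcal D$. So $\mathrm{II}$ extends to a symmetric bilinear map on $\Pi$. It takes generating sections to sections, and hence defines a map
$$\mathrm{Sym}^2\mathcal T_0=\mathcal O(2e_1)\oplus\mathcal O(e)\oplus\mathcal O(2e_2)\longrightarrow\mathcal W/\mathcal T.\tag{2}$$
The functional $(u,y)\mapsto y-\langle f,u\rangle$ kills $\tilde\Pi$ and sends $\mathrm{II}(v,v')$ to $\langle v,v'\rangle$. In particular, (2) is nonzero.

*The map (2) has rank one.* Otherwise it is injective on the sum of two of the three summands. If it is nonzero on $\mathcal O(2e_1)$, we may take this as one of the two. Then $\dim W\ge w+2e+2$, contrary to (1).

If it vanishes on $\mathcal O(2e_1)$, then $\dim W\ge w+e+2e_2+2$. In this case the polynomial vector $v$ that generates $\mathcal O(e_1)$ is isotropic, so it is not proportional to $v_1$. Both $v$ and $t^{e_1}v$ lie in $T_f$, and their $v_2$-coefficients show that $e_1<w_2$. So $w\ge2e_1+2$, which again contradicts (1).

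We may therefore write
$$\mathrm{II}(v,v')=\langle v,v'\rangle\,\tilde\xi,\qquad\tilde\xi=(\xi,\langle f,\xi\rangle+1),\qquad\xi\perp\Pi.$$
Put $\tilde Z=\tilde\Pi+\Omega(t)\tilde\xi$. Since $\Pi$ is nondegenerate, (2) is nonzero on $\mathcal O(2e_1)$ or on $\mathcal O(e)$. Hence
$$\dim(W\cap\tilde Z)\ge w+e+1.\tag{3}$$
This exceeds $2b$, so the first components do not lie in a plane. Thus $\xi\ne0$.

*The vector $\xi$ is not isotropic.* Suppose it is. By (3), the $\Omega$-linear map $(u,y)\mapsto\langle u,\xi\rangle$ on $W$ then has rank at most $\dim W-w-e-1$.

Choose an $\overline{\mathbb F}_q$-valued place of the function field of $X$ centered at $(f^0,v_1^0,v_2^0)$. Scale $\xi$ to a polynomial vector whose coefficients are integral at this place, with at least one a unit. Its reduction $\xi^0\in\overline{\mathbb F}_q[t]^4$ is nonzero, isotropic and orthogonal to $v_1^0,v_2^0$. It obeys the same rank bound.

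The conjugate of $\xi^0$ under the coefficientwise $q$-Frobenius has all these properties too. The two vectors are not proportional, since there is no isotropic line over $K$. They therefore span the orthogonal complement of $v_1^0,v_2^0$. By Lemma 8, the two maps on $W$ have a common kernel of dimension $w$. So
$$\dim W-w\le2(\dim W-w-e-1).$$
This gives $\dim W\ge w+2e+2$, contrary to (1).

*The center of the sphere.* Write $v,v',v''$ for $\partial f,\partial'f,\partial''f$. Modulo $\tilde Z$,
$$\langle v',v''\rangle\,\partial\tilde\xi\equiv\partial\partial'\partial''\tilde f\equiv\partial'\partial\partial''\tilde f\equiv\langle v,v''\rangle\,\partial'\tilde\xi.$$
By linearity, the outer terms agree for all $v''\in\Pi$. Given $\partial\ne0$, choose $v'$ independent of $v$, and choose $0\ne v''\in\Pi$ orthogonal to $v$. This gives $\partial\tilde\xi\in\tilde Z$, so $\tilde Z$ is stable under $\mathcal D$.

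The nondegenerate space $Z=\Pi+\Omega(t)\xi$ and its orthogonal complement are then stable as well. Write $\tilde Z=\{(u,\langle c,u\rangle):u\in Z\}$ with $c\in Z$. Stability gives $\partial c=0$ for all $\partial$.

Let $z$ be the orthogonal projection of $f-c$ onto $Z$. Then $\partial z=\partial f$. From $\tilde\Pi\subset\tilde Z$ and $\tilde\xi\in\tilde Z$, we get $z\perp\Pi$ and $\langle z,\xi\rangle=-1$. So $z$ is a nonzero multiple of $\xi$, and we can define the curvature
$$\Gamma(v,v')=\frac{\langle v,v\rangle\langle v',v'\rangle-\langle v,v'\rangle^2}{\langle z,z\rangle}.$$

*For $v=\partial f$ and $v'=\partial'f$, the curvature is a polynomial of degree less than $2b$.* Let $\mathfrak o$ be the local ring of a finite place of $\Omega(t)/\Omega$. It is stable under $\mathcal D$. Let $K_0\subset\Omega(t)$ be the field killed by $\mathcal D$.

Since $Z$ is stable, its reduced echelon basis has entries in $K_0$. As $q$ is odd, the saturated lattice $Z\cap(\mathfrak o\cap K_0)^4$ has an orthogonal basis. This is also a basis of $Z\cap\mathfrak o^4$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3\in\mathfrak o\cap K_0$ be its diagonal Gram entries, and let $z_1,z_2,z_3$ be the coordinates of $z$. For every $\partial$, we have
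$$\partial z_j\in\mathfrak o,\qquad\sum_j\varepsilon_jz_j\,\partial z_j=0.$$
Number the basis so that $h=\operatorname{ord}(\varepsilon_3z_3^2)$ is minimal among the three orders. Eliminating $\partial z_3$ and $\partial'z_3$ gives
$$\Gamma=\frac{\varepsilon_1\varepsilon_2}{\varepsilon_3z_3^2}\,(\partial z_1\,\partial'z_2-\partial'z_1\,\partial z_2)^2.$$
This lies in $\mathfrak o$ if $h\le0$ or $z_1z_2=0$. Otherwise $\operatorname{ord}\Gamma\ge h+2\operatorname{ord}J$, where
$$J=\frac{\partial z_1}{z_1}\frac{\partial'z_2}{z_2}-\frac{\partial'z_1}{z_1}\frac{\partial z_2}{z_2}.$$
For a uniformizer $\varpi$, we have $\partial z_j/z_j\in\operatorname{ord}(z_j)\,\partial\varpi/\varpi+\mathfrak o$. The double poles in $J$ cancel, so $\operatorname{ord}J\ge-1$. This settles $h\ge2$. If $h=1$, then $\operatorname{ord}z_3\le0$, and we take $\varpi=\varepsilon_3z_3^2$. Now $\partial\varpi/\varpi=2\,\partial z_3/z_3\in\mathfrak o$, so $J\in\mathfrak o$.

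Thus $\Gamma$ is a polynomial. At infinity, the same argument applies to $t^{1-b}z$ and the form $t^{-1}\langle\cdot,\cdot\rangle$. It shows that $t^{1-2b}\Gamma$ is integral there, as claimed.

At every point of $\mathbb P^1$, two of the sections $\partial\tilde f$ form a local basis of $\mathcal T_0$. So $\Gamma$ defines a nonzero map
$$(\det\mathcal T_0)^{\otimes2}=\mathcal O(2e)\longrightarrow\mathcal O(2b-1).$$
This forces $e<b$, contradicting (1). ∎

### D. The List-Size Exponent

**Lemma 10.** *For $1\le k\le s$,*
$$\log_qM(k,s)\le\max\{k/2,\ k-(s-k)/2\}+O(1+s/\log q).$$

*Proof.* Group the solutions by the kernel of $E_s$. By Lemma 1, those in one group have the form $f^*+gA$ with $g\in\Lambda_{<k-1}$. Here $A$ has degree one in $x$ and is invertible in the other blocks. Hence
$$M(k,s)\le(q+1)\,M(k-1,s-1).$$
Let $j=(2k+2-s)^+$. If $j\ge k$, applying this $k$ times gives $M(k,s)\le(q+1)^k$.

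Otherwise apply it $j$ times and put $b=\lceil(k-j)/2\rceil$. Then $4b\le s-j$, so $M(k,s)\le(q+1)^jM(2b,4b)$, and Lemma 9 applies. In both cases, $M(k,s)\le2^{O(s)}q^{(k+j+3)/2}$. ∎

**Theorem 11.** *Let $\mathcal C$ be any LRS code with $2\times2$ blocks over $\mathbb F_q$, where $q$ is odd. Let $0\le\tau<d$ and $\kappa=\min\{k,2\tau-d+1\}$. Then*
$$\log_q\mathcal L(\mathcal C,\tau)=\max\Big\{0,\ \frac\kappa2,\ \kappa-\frac{d-1-\tau}2\Big\}+O\Big(1+\frac n{\log q}\Big).$$
*Since $q>n/2$, the error term is $O(n/\log n)$.*

*Proof.* Lemmas 3 and 7 give the lower bound.

For the upper bound, fix one of the at most $3^\ell$ patterns of error ranks. Suppose that it has $s_j$ blocks of rank $j$, so that $s_1+2s_2\le\tau$. Subtract one list element with this pattern from all of them. Then divide by the central polynomial $\prod(t-t_i)$, taken over the blocks of rank zero.

Put $k'=k-2s_0$. If $k'\le0$, the pattern contributes at most one codeword. Otherwise it contributes at most $M(k',s_1)$. We have
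$$k'=k-n+2s_1+2s_2\le\kappa,\qquad s_1-k'=n-k-(s_1+2s_2)\ge\delta.$$
Lemma 10 completes the proof. ∎

Lemma 10 also counts lattice points in spherical caps. Let $P$ be a product of $s$ distinct factors $t-t_i$ with $t_i\in\mathbb F_q^*$. The sphere $N(f)=P$ has radius $\varrho=q^{s/2}$, and for $k\le s$ a coset of $\Lambda_{<k}$ cuts out a cap of size $B=q^{k/2}$. This cap contains at most $2^{O(s)}q^{O(1)}(B^3/\varrho+B)$ points of $\Lambda$. For spheres in $\mathbb Z^4$, Bourgain and Rudnick [14, Prop. 1.4] proved the bound $O_\epsilon(\varrho^\epsilon(B^3/\varrho+B^{3/2}))$. Our argument for replacing $B^{3/2}$ by $B$ is specific to function fields.

Table I spells out Theorem 11. At fixed rates below $1/4$, its fourth row shows a plateau: the list size stays at $|\mathcal C|^{1/4+o(1)}$ for all radii from $n/2$ to $n-2k$.

**Table I.** Exponents for $m=2$, odd $q$ and $\tau<d$, up to $O(n/\log n)$.

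| Radius | Pigeonhole exponent $(G-2\delta)^+$ | $\log_q\mathcal L(\mathcal C,\tau)$ |
|---|---|---|
| $\tau\le d/2$ | $0$ | $0$ |
| $d/2\le\tau\le\min\{2d/3,\,n/2\}$ | $0$ | $\tau-d/2$ |
| $2d/3\le\tau\le n/2$ | $3\tau-2d$ | $(5\tau-3d)/2$ |
| $n/2\le\tau\le n-2k$ | $0$ | $k/2$ |
| $\tau\ge\max\{n/2,\,n-2k\}$ | $k-\delta$ | $k-\delta/2$ |
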